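# Changing Explanations and the Cost of Negation in Argumentation and Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often an abductive explanation has to be replaced while the hypothesis grows, if a dialogue is kept for as long as the proponent's own arguments and denials hold. For a ground normal program with $r$ negated atoms, the worst-case number of dialogues is exactly $2^r$ for skeptical support, and between $2^{r+1}-r-1$ and $19\cdot 2^r$ for credulous support. This extends Markov's theorem on the number of negations in a circuit to recursion through negation. When program size is unrestricted, such recursion saves no negated atoms under the well-founded semantics. Under the credulous partial stable semantics it can save some, but never more than five. Under the L-stable semantics, three negated atoms define every set of explanations.

## 1 Introduction

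In argumentation, an observation can be explained by a change to an argumentation framework (AF) after which some argument for the observation is accepted. Baumann and Brewka [1] studied such changes as a problem of enforcement, and Sakama [19] as a problem of abduction. Booth, Gabbay, Kaci, Rienstra and van der Torre [4] collect the permitted changes in an *abductive AF*. They give dialogues in which a proponent, by making hypothetical moves, proves of several AFs at once that they explain the observation.

Explanations are not preserved when a hypothesis grows. A new fact may refute the proponent's dialogue, and a further one may restore the observation for a different reason. To our knowledge, it has not been asked how often this can happen, or how many dialogues the proponent needs along the way.

A second question concerns the instantiation of the model. Inoue and Sakama [13] compute explanations for acyclic logic programs, whereas Booth et al. use partial stable models and so admit cycles. Acyclic programs are essentially Boolean circuits, and a theorem of Markov [16] says exactly how much negation they need to define a given set of explanations. Cycles add feedback, and credulous reasoning adds nondeterminism. In some circuit models, either feature reduces the number of negations needed to one [12, 17]. What do they save here?

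We answer the two questions together, for finite ground normal programs in which $r$ distinct atoms occur under negation.

1. Along any growing sequence of hypotheses, $2^r$ dialogues cover all skeptical explanations, and this is optimal. Fewer than $19\cdot2^r$ dialogues cover all credulous explanations, and $2^{r+1}-r-1$ may be needed. Here a dialogue *covers* an AF if the proponent's arguments are present and the attacks it denies are absent. The upper bounds also hold for abstract abductive AFs whose attacks are determined by $r$ assumptions.

2. Suppose that a growing hypothesis can leave a set $\mathcal H$ of hypotheses $k$ times but no more, and put $\mu=\lceil\log_2(k+1)\rceil$. With programs of any size, exactly $\mu$ negated atoms are needed to make $\mathcal H$ the set of skeptical explanations of a query. For credulous explanations the number lies between $\mu-5$ and $\mu$, and it is below $\mu$ for almost all values of $k$. Preferred, stable and semi-stable extensions need at least $\mu-6$. L-stable models need at most three, whatever $k$ is.

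The main technical result is that only $O(2^r)$ of the $3^r$ three-valued assignments to the negated atoms ever occur in a partial stable model of a growing program. We do not determine the best constant in the credulous bounds.

Section 2 recalls abductive AFs and their dialogues, and Section 3 introduces chains. Section 4 proves the upper bounds. Section 5 applies them to logic programs and gives the lower bounds. Related work is the subject of Section 6, and Section 7 concludes.

## 2 Preliminaries

An *AF* [7] is a pair $G=(A_G,\rightsquigarrow)$ consisting of a finite set of arguments and an attack relation on it.

**Definition 1.** For $E\subseteq A_G$, let $n(E)$ be the set of arguments of $G$ not attacked by a member of $E$. The set $E$ is *admissible* if $E\subseteq n(E)$ and $E\subseteq n(n(E))$. It is *complete* if moreover $E=n(n(E))$. The least complete set is the *grounded* extension $Gr(G)$. A complete set $E$ is *preferred* if it is maximal, *stable* if $n(E)=E$, and *semi-stable* if $n(E)\setminus E$ is minimal under inclusion among complete sets.

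Every admissible set is contained in a complete one [7]. The next two definitions are due to Booth et al. [4]. We allow an observation to contain arguments from any abducible AF.

**Definition 2.** An *abductive AF* (AAF) is a pair $(F,I)$, where $I$ is a finite set of *abducible* AFs and $F\in I$. Write $A_I$ and $\rightsquigarrow_I$ for the unions of their argument sets and attack relations. An AF $G\in I$ *explains skeptical (credulous) support* for an observation $X\subseteq A_I$ if every (some) complete extension of $G$ meets $X$.

We then call $G$ a skeptical (credulous) *explanation*. The skeptical condition is equivalent to $Gr(G)\cap X\ne\emptyset$.

**Definition 3.** An *OPP reply to $x$* lists the moves $\mathbf{OPP}{:}\ y\rightsquigarrow x$ for all $y\rightsquigarrow_I x$ and ends with $\mathbf{OPP}{:}\ \mathrm{ok}$. Each attack in the list is followed by either

- a *negation* $\mathbf{PRO}{:}\ y\rightsquigarrow^- x$, or
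- a *defence* $\mathbf{PRO}{:}\ z\rightsquigarrow^+ y$, where $z\rightsquigarrow_I y$, and then an OPP reply to $z$.

A *skeptical dialogue* for $X$ is a finite OPP reply to some $x\in X$, called its *root*, followed by $\mathbf{PRO}{:}\ \mathrm{win}$.

A *credulous dialogue* differs in two ways. A defence by $z$ made inside an OPP reply to $z$ gets no further reply. The dialogue must also be *conflict-free*: if it contains $\mathbf{OPP}{:}\ z\rightsquigarrow y$ and $\mathbf{OPP}{:}\ y\rightsquigarrow x$, then it contains $\mathbf{PRO}{:}\ y\rightsquigarrow^-x$.

The *information state* $J(D)$ of a dialogue $D$ consists of the abducible AFs that contain all attacks used in defences and no negated attack.

## 3 Chains of abducible AFs

In an instantiated AF there may be very many arguments, but they attack one another only on a fixed set of assumptions. This is the only property of instantiation that our upper bounds use.

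**Definition 4.** An AAF $(F,I)$ is *based on* a set $R$ of *assumptions* if there are maps $\mathrm{asm},\mathrm{con}:A_I\to2^R$ such that

1. $x\rightsquigarrow_I y$ iff $\mathrm{con}(x)\cap\mathrm{asm}(y)\neq\emptyset$, and
2. every $G\in I$ contains all attacks of $\rightsquigarrow_I$ between its arguments.

We read $\mathrm{asm}(x)$ as the assumptions that $x$ relies on, and $\mathrm{con}(x)$ as those it contradicts. Throughout Sections 3 and 4, the AAF is based on a set $R$ of size $r$, and $X$ is an observation.

**Definition 5.** A *chain* is a sequence $G_1,\dots,G_n$ in $I$ with $A_{G_1}\subseteq\dots\subseteq A_{G_n}$. For a given kind of support, a *loss* is an index $t<n$ such that $G_t$ is an explanation and $G_{t+1}$ is not. A *run* is a maximal interval of explanations.

For $G\in I$ and $Y\subseteq R$, put
$$E_G(Y)=\{x\in A_G\mid \mathrm{asm}(x)\subseteq Y\},\qquad \Gamma_G(Y)=\bigcup_{x\in E_G(Y)}\mathrm{con}(x).$$
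On a chain we write $E_t$ and $\Gamma_t$. Both are monotone in $Y$ and in $t$.

**Definition 6.** An *admissible pair* of $G$ is a pair $(S,T)$ with $S\subseteq T\subseteq R$, $\Gamma_G(S)=R\setminus T$ and $\Gamma_G(T)\subseteq R\setminus S$. It is a *complete pair* if $\Gamma_G(T)=R\setminus S$.

The assumptions in $S$ are accepted, those outside $T$ are rejected, and the others are undecided. The following correspondence is standard (cf. [3, 5, 20]).

**Proposition 1.** *The complete extensions of $G$ are the sets $E_G(S)$ with $(S,T)$ a complete pair of $G$. For such a pair, $n(E_G(S))=E_G(T)$.*

*Proof.* For any $E\subseteq A_G$ we have $n(E)=E_G(R\setminus\bigcup_{x\in E}\mathrm{con}(x))$. In particular, $n(E_G(Y))=E_G(R\setminus\Gamma_G(Y))$. For a complete pair this gives $n(E_G(S))=E_G(T)\supseteq E_G(S)$ and $n(E_G(T))=E_G(S)$, so $E_G(S)$ is complete.

Conversely, let $E$ be complete. Put $T=R\setminus\bigcup_{x\in E}\mathrm{con}(x)$ and $S=R\setminus\Gamma_G(T)$. Then $n(E)=E_G(T)$ and $E=n(n(E))=E_G(S)$, so $\Gamma_G(S)=R\setminus T$. Finally, $E\subseteq E_G(T)$ gives $R\setminus T\subseteq\Gamma_G(T)$, that is, $S\subseteq T$. ∎

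**Example 1.** The running example of [4] is based on $R=\{p,q,s\}$:

| | $a$ | $b$ | $c$ | $d$ | $e$ |
|---|---|---|---|---|---|
| asm | $\{s\}$ | $\{p\}$ | $\{q,s\}$ | $\emptyset$ | $\emptyset$ |
| con | $\{p\}$ | $\{q\}$ | $\{p\}$ | $\emptyset$ | $\{s\}$ |

The abducible AFs on $\{b,c\}$, $\{a,b,c,d\}$ and $\{a,b,c,d,e\}$ form a chain. The first and the third explain credulous support for $\{b\}$, so there are two runs and one loss.

**Remark 1.** By Proposition 1, a loss at $t$ requires $\Gamma_t\ne\Gamma_{t+1}$. Hence there are at most $r2^r$ losses. The work in the next section lies in removing the factor $r$.

## 4 Explanation dialogues along a chain

We first say when a dialogue can be reused. *PRO's arguments* in a dialogue are its root and the arguments $z$ of its defences $\mathbf{PRO}{:}\ z\rightsquigarrow^+y$.

**Definition 7.** A dialogue *covers* $G\in I$ if $G$ contains all of PRO's arguments and none of the negated attacks.

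**Remark 2.** Membership in $J(D)$ also requires the presence of every opposing argument that PRO has answered with a defence. This is too strict for counting. Suppose that attackers $y_1,y_2,\dots$ of the root arrive one at a time, all attacked by the same unattacked argument. Then $r=2$ and one dialogue covers the chain, but no information state contains two of its members.

**Proposition 2.** *An AF covered by a skeptical (credulous) dialogue is a skeptical (credulous) explanation. On a chain, the AFs covered by one dialogue form an interval.*

*Proof.* Let $D$ cover $G$, and let $E$ be the set of PRO's arguments. Every member of $E$ receives an OPP reply. Suppose that $y\in A_G$ attacks $x\in E$. Each OPP reply to $x$ lists this attack. It is not negated, so it is answered by some $z\in E$, and $z$ attacks $y$ in $G$.

In the skeptical case, induction on the nesting of replies gives $E\subseteq Gr(G)$. In the credulous case we have shown that $E\subseteq n(n(E))$. If the attacker $y$ were in $E$, then $D$ would contain $\mathbf{OPP}{:}\ z\rightsquigarrow y$, and conflict-freeness would force the negation of $y\rightsquigarrow x$. So $E$ is admissible.

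Along a chain, the presence of arguments persists forwards and the absence of attacks persists backwards. This proves the second claim. ∎

It follows that covering all explanations takes at least one dialogue per run. Moreover, if $b$ dialogues always suffice for AAFs based on $r$ assumptions, then there are at most $b-1$ losses. To see this, append to the chain an AF with one new argument that has empty asm and con, and add that argument to $X$. The number of runs is then the number of losses plus one.

### 4.1 Skeptical explanation dialogues

Markov's argument splits a chain according to the value of the first negation in a circuit. In a cyclic AF no assumption comes first, so we choose one separately for each end of the chain.

**Definition 8.** A *derivation* is a sequence of pairs $(S_0,T_0),\dots,(S_k,T_k)$ starting with $(\emptyset,R)$. Step $j$ picks some $q\in T_{j-1}\setminus S_{j-1}$ and either *accepts* it, by adding it to $S_{j-1}$, or *rejects* it, by removing it from $T_{j-1}$. The derivation is *valid in $G$* if $q\notin\Gamma_G(T_{j-1})$ at every acceptance and $q\in\Gamma_G(S_{j-1})$ at every rejection.

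By monotonicity, every pair $(S,T)$ of a valid derivation satisfies
$$R\setminus T\subseteq\Gamma_G(S)\subseteq\Gamma_G(T)\subseteq R\setminus S.\tag{1}$$

**Lemma 1.** *Let $\sigma$ be a derivation that is valid in $G$ and ends in $(S,T)$.*

1. *If $\sigma$ has no longer valid continuation in $G$, then $Gr(G)=E_G(S)$.*
2. *If $X$ meets $E_G(S)$, then one skeptical dialogue covers every $G'\in I$ such that $A_G\subseteq A_{G'}$ and $\sigma$ is valid in $G'$.*

*Proof.* (1) Every $q\in T\setminus S$ lies in $\Gamma_G(T)\setminus\Gamma_G(S)$. Together with (1), this shows that $(S,T)$ is a complete pair. If $(S',T')$ is any complete pair, induction on $j$ gives $S_j\subseteq S'$ and $T'\subseteq T_j$. Now apply Proposition 1.

(2) By induction on $j$, we construct an OPP reply to each $x\in E_G(S_j)$. In it, PRO uses only arguments of $G$ and negates only attacks that are absent from every such $G'$. Let $y\rightsquigarrow_I x$ and pick $q\in\mathrm{con}(y)\cap\mathrm{asm}(x)$. Then $q$ was accepted at some step $h\le j$.

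If $\mathrm{asm}(y)\subseteq T_{h-1}$, then $y\notin A_{G'}$ because $q\notin\Gamma_{G'}(T_{h-1})$. PRO negates the attack. Otherwise some $p\in\mathrm{asm}(y)$ was rejected at a step $g<h$. So there is a $z\in E_G(S_{g-1})$ with $p\in\mathrm{con}(z)$. PRO defends with $z$, and the induction hypothesis supplies the reply to $z$. ∎

**Theorem 1.** *In an AAF based on $r$ assumptions, the skeptical explanations on any chain are covered by at most $2^r$ skeptical dialogues. Skeptical support is lost at most $2^r-1$ times.*

*Proof.* Let $\sigma$ be valid throughout an interval $L$ of the chain. Let it end in $(S,T)$, and put $d=|T\setminus S|$. We show by induction on $d$ that $2^d$ dialogues cover the explanations in $L$. The theorem is the case of the derivation with no steps.

Let $L_1$ consist of the $t\in L$ at which some $q\in T\setminus S$ can be accepted. Since $\Gamma_t$ grows, $L_1$ is an initial segment of $L$. A $q$ that can be accepted at its last index can be accepted throughout it.

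Let $L_3$ consist of the $t\in L\setminus L_1$ at which some $q$ can be rejected. This is a final segment of $L$. A $q$ that can be rejected at its first index can be rejected throughout it.

If $d=0$, both segments are empty. Otherwise each needs at most $2^{d-1}$ dialogues, by induction.

Let $L_2$ be the segment between them. If it contains no explanation, we are done. Otherwise let $G_t$ be its first explanation. By Lemma 1(1), $X$ meets $E_t(S)$. By Lemma 1(2), one dialogue covers all of $L$ from $t$ onwards, including $L_3$. The total is then $1$ if $d=0$, and at most $2^{d-1}+1\le2^d$ otherwise. ∎

### 4.2 Credulous explanation dialogues

A complete pair need not be reachable by a derivation, so the induction above is not available. Instead we count the complete pairs that occur on the chain, using the following inequality for set pairs.

**Lemma 2.** *Let $(S_1,O_1),\dots,(S_m,O_m)$ be pairs of disjoint subsets of $R$ with $|S_i|=s$ and $|O_i|=r-s-d$. Suppose that the $S_i$ are distinct, that the $O_i$ are distinct, and that*
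$$i<j\ \text{ and }\ S_i\cap O_j=\emptyset\quad\text{imply}\quad S_j\cap O_i=\emptyset.\tag{2}$$
*Then*
$$m\cdot2^{d/2+1}\le(d+2)\sum_{k=0}^d\binom r{s+k}.$$

*Proof.* Let $V_i=R\setminus(S_i\cup O_i)$, and let $B_i=\{Y\mid S_i\subseteq Y\subseteq S_i\cup V_i\}$ be the *box* of $i$. We charge each index to many sets in its box, in such a way that every set receives few charges.

*Step 1: fresh sets.* Put
$$K_i(Y)=Y\cap\bigcup\{O_e\mid e\le i,\ S_e\subseteq Y\}.$$
This set grows with $i$. If $Y\in B_i$, $e<i$ and $S_e\subseteq Y$, then $S_e\cap O_i=\emptyset$, and (2) gives $S_i\cap O_e=\emptyset$. Hence
$$K_i(Y)\subseteq Y\setminus S_i\qquad\text{for all }Y\in B_i.\tag{3}$$

For $Y\in B_i$, let $\lambda_i(Y)$ be the largest $e<i$ with $Y\in B_e$, or $0$ if there is none. Call $Y$ *fresh at $i$* if $\lambda_i(Y)=0$ or $K_{\lambda_i(Y)}(Y)\ne K_i(Y)$. From one index at which $Y$ is fresh to the next, $K_i(Y)$ grows strictly. By (3), a set of size $s+k$ is therefore fresh at no more than $k+1$ indices.

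*Step 2: finding fresh sets.* Fix $i$. Call $e\neq i$ a *neighbour* if $B_e$ meets $B_i$. In that case $S_e\subseteq S_i\cup V_i$ and $O_e\subseteq O_i\cup V_i$. The *trace* of $e$ is $(S_e\cup O_e)\cap V_i$.

We claim that if $W\subseteq V_i$ contains the trace of no neighbour $e<i$, then at least $2^{|W|}$ sets are fresh at $i$.

Given $W_0\subseteq W$, choose $Y\in B_i$ with $Y\cap W=W_0$ so that $e=\lambda_i(Y)$ is as small as possible. It suffices to show that $Y$ is fresh. Suppose not. Then $e$ is a neighbour and $K_e(Y)=K_i(Y)$. Pick $q\notin W$ in the trace of $e$, and obtain $Y'$ from $Y$ by changing the membership of $q$. Then $Y'\in B_i\setminus B_e$ and $Y'\cap W=W_0$. By the choice of $Y$, the index $j=\lambda_i(Y')$ satisfies $e<j<i$. Thus $Y'\in B_j$ and $Y\notin B_j$. There are two cases.

- If $q\in O_e$, then $Y'=Y\cup\{q\}$, and so $q\in S_j$. But $S_e\subseteq Y'$ is disjoint from $O_j$. Hence (2) gives $S_j\cap O_e=\emptyset$, a contradiction.
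- If $q\in S_e$, then $Y'=Y\setminus\{q\}$, and so $q\in O_j$ and $S_j\subseteq Y$. Hence $q\in K_i(Y)$. But $q\notin K_e(Y)$ by (3), again a contradiction.

*Step 3: a partition of $V_i$.* We find a partition $V_i=W\cup W'$ such that $W$ contains the trace of no earlier neighbour and $W'$ contains the trace of no later one.

Start with $Z=R$ and go through $e=i,i-1,\dots,1$. Whenever $S_e\subseteq Z$, *select* $e$ and remove $O_e$ from $Z$. If $j$ and then $e<j$ are selected, we have $S_e\cap O_j=\emptyset$, and so $S_j\cap O_e=\emptyset$ by (2). Thus $S_j$ stays inside $Z$ once $j$ is selected. Since $i$ is selected first, the final set $Z$ lies in $B_i$. It also has these properties:

- (a) if $e\le i$ and $S_e\subseteq Z$, then $O_e\cap Z=\emptyset$;
- (b) every $q\in R\setminus Z$ lies in $O_e$ for some $e\le i$ with $S_e\subseteq Z$.

Put $W=V_i\cap Z$ and $W'=V_i\setminus Z$.

Suppose that a neighbour $e<i$ has its trace in $W$. Then $S_e\subseteq Z$ and $O_e\cap V_i\subseteq Z$. By (a), $O_e\cap V_i=\emptyset$, so $O_e\subseteq O_i$. This is impossible for distinct sets of equal size.

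Suppose that a neighbour $j>i$ has its trace in $W'$. Then $O_j\cap Z=\emptyset$. Since $S_j\not\subseteq S_i$, there is a $q\in S_j\cap W'$. By (b), $q\in O_e$ for some $e\le i$ with $S_e\subseteq Z$. So $S_e\cap O_j=\emptyset$ while $q\in S_j\cap O_e$, contrary to (2).

*Step 4: counting.* Reversing the order of the pairs and exchanging each $S_i$ with $O_i$ preserves the hypotheses. It replaces the sets in each box by their complements and leaves neighbours and traces unchanged. Call $Y\in B_i$ *co-fresh at $i$* if $R\setminus Y$ is fresh at the corresponding index of this dual system.

By Steps 2 and 3, each $i$ has at least $2^{|W|}$ fresh sets and at least $2^{|W'|}$ co-fresh sets. As $|W|+|W'|=d$, these numbers add up to at least $2^{d/2+1}$. By Step 1, a set of size $s+k$ is fresh at most $k+1$ times and co-fresh at most $d-k+1$ times. Only sets with $0\le k\le d$ lie in a box, and the inequality follows. ∎

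**Lemma 3.** *Consider a family of pairs $(S,T)$ with $|T\setminus S|=d$, each admissible in some AF of a given chain. If no two have the same $T$, the family has at most $\min\{1,\binom{d+2}2 2^{-d/2}\}\cdot 2^r$ members.*

*Proof.* The bound $2^r$ is immediate. For the other bound, fix $s$. List the members with $|S|=s$ as $(S_i,T_i)$, admissible in $G_{t_i}$, where $t_1\le t_2\le\cdots$. The sets $O_i=R\setminus T_i=\Gamma_{t_i}(S_i)$ are distinct and of equal size. The $S_i$ are distinct too, since $S_i=S_j$ with $i<j$ would give $O_i\subseteq O_j$. If $i<j$ and $S_i\cap O_j=\emptyset$, then $S_i\subseteq T_j$, and
$$O_i=\Gamma_{t_i}(S_i)\subseteq\Gamma_{t_j}(T_j)\subseteq R\setminus S_j.$$
So Lemma 2 applies. Summing over $s$ gives at most $(d+2)(d+1)2^r/2^{d/2+1}$ members. ∎

**Theorem 2.** *In an AAF based on $r$ assumptions, the AFs of any chain have fewer than $19\cdot2^r$ distinct complete pairs altogether.*

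*Proof.* For fixed $T$, the sets $R\setminus\Gamma_t(T)$ are nested. So a complete pair on the chain is determined by $T$ and $d=|T\setminus S|$, and Lemma 3 applies for every $d$.

The values $d\le13$ contribute at most $14\cdot2^r$ pairs. For the others, put $a_d=\binom{d+2}22^{-d/2}$. Then $a_{14}=15/16$, and for $d\ge14$,
$$\frac{a_{d+1}}{a_d}=\frac{d+3}{(d+1)\sqrt2}\le\frac{17}{15\sqrt2}<\frac{13}{16}.$$
Hence $\sum_{d\ge14}a_d<5$. ∎

It remains to show that one dialogue for each complete pair is enough.

**Theorem 3.** *In an AAF based on $r$ assumptions, the credulous explanations on any chain are covered by fewer than $19\cdot2^r$ credulous dialogues. Credulous support is lost fewer than $19\cdot 2^r-1$ times.*

*Proof.* Go through the chain in order. At an explanation $G_t$ that is not yet covered, choose a complete pair $(S,T)$ of $G_t$ and a root in $X\cap E_t(S)$. PRO negates an attack by $y$ if $\mathrm{asm}(y)\subseteq T$. Otherwise $\mathrm{asm}(y)$ meets $\Gamma_t(S)$, and PRO defends with a member of $E_t(S)$.

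The dialogue is finite, because nested OPP replies concern distinct arguments. It is conflict-free, because each of PRO's arguments $y$ has $\mathrm{asm}(y)\subseteq S\subseteq T$, so every OPP attack by $y$ is negated.

If an attack by $y$ is negated, then $\mathrm{asm}(y)\subseteq T$ and $\mathrm{con}(y)$ meets $S$. Such a $y$ belongs to no AF in which $(S,T)$ is a complete pair. So the dialogue covers every $G_u$ with $u\ge t$ in which $(S,T)$ is complete. No pair is therefore chosen twice, and Theorem 2 applies. ∎

### 4.3 Look-ahead and other semantics

The dialogues of Theorem 3 are chosen without knowing how the chain continues. Those of Theorem 1 use this knowledge, but it is worth only a constant factor.

**Proposition 3.** *The skeptical explanations on a chain can be covered by $O(2^r)$ dialogues without look-ahead. That is, each dialogue is chosen on reaching an uncovered explanation, from that AF, the AAF and $X$ alone.*

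*Proof.* At an uncovered explanation $G_t$, build a maximal valid derivation that accepts only when no rejection is possible. Take the dialogue given by Lemma 1. By (1), the pair just before any acceptance is admissible in $G_t$.

If the next dialogue is needed at $G_u$, the derivation is invalid in $G_u$. Rejections stay valid, so some $q$ accepted at a pair $(S,T)$ now lies in $\Gamma_u(T)$. Charge the old dialogue to $T$, and record $(S,T)$ and $q$.

Suppose that $T$ is charged $j$ times, with $q_1,\dots,q_j$ in this order. When the $i$th of these dialogues was built, $\Gamma(T)$ contained $q_1,\dots,q_{i-1}$ but not $q_i$. So the $q_i$ are distinct, and all lie in $T\setminus S$ for the last recorded pair $(S,T)$. Hence $j\le|T\setminus S|$. Applying Lemma 3 to the last recorded pairs bounds the number of dialogues by $1+\sum_d d\binom{d+2}22^{r-d/2}=O(2^r)$. ∎

Support under another semantics is defined by using its extensions in Definition 2.

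**Proposition 4.** *Under the preferred, stable or semi-stable semantics, skeptical and credulous support are each lost fewer than $39\cdot2^r$ times on a chain.*

*Proof.* Since $\Gamma_t$ is monotone in $t$, each pair is complete on an interval. By Theorem 2, the set of complete pairs changes at fewer than $38\cdot2^r$ steps. The set $\{\mathrm{asm}(x)\mid x\in A_{G_t}\}$ changes at no more than $2^r$ steps.

At any other step, the inclusions among the sets $E_t(S)$ are unchanged. So are the inclusions among the sets $E_t(T)\setminus E_t(S)$, and whether these sets are empty. By Proposition 1, the semantics selects the same pairs before and after the step. Their extensions can only grow, so no support is lost. ∎

## 5 Abduction in logic programming

We now use these bounds to measure how much negation an abductive program needs. Section 5.1 recalls the instantiation, Section 5.2 treats partial stable models, and Section 5.3 treats L-stable models.

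### 5.1 Abductive programs as AAFs

A *program* $P$ is a finite set of ground rules $C\leftarrow A_1,\dots,A_n,{\sim}B_1,\dots,{\sim}B_m$. Its *negated atoms* are those that occur as some $B_i$. We write ${\sim}Y$ for the list of the negations of the atoms in $Y$.

A rule $\rho$ of this form generates the argument
$$\Bigl(C,\ \{\rho\}\cup\bigcup_i\Pi_i,\ \{B_1,\dots,B_m\}\cup\bigcup_iN_i\Bigr)$$
from generated arguments $(A_i,\Pi_i,N_i)$, $1\le i\le n$, with $\rho\notin\Pi_i$. An argument $(C,\Pi,N)$ attacks $(C',\Pi',N')$ iff $C\in N'$. We use the following result of Wu, Caminada and Gabbay [20], in the form of [4, Theorem 3]. An atom is true in all (some) partial stable models [18] of $P$ iff it is the conclusion of an argument in the grounded (some complete) extension of this AF. The skeptical case is the well-founded semantics.

An *abductive program* is a pair $(P,U)$, where $U$ is a finite set of facts that may be added or removed. We do not require them to occur in $P$. We identify a hypothesis with the set $H\subseteq U$ of these facts that are present after the change, so that it yields the program $P_H=(P\setminus U)\cup H$. It *skeptically (credulously) explains* an atom $Q$ if $Q$ is true in all (some) partial stable models of $P_H$.

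The AFs $F_H$ generated by the programs $P_H$ are the abducible AFs of the instantiation in [4]. If $H\subseteq H'$, then $F_H$ is an induced subframework of $F_{H'}$. This AAF is therefore based on the set $R$ of negated atoms, with
$$\mathrm{asm}(C,\Pi,N)=N,\qquad\mathrm{con}(C,\Pi,N)=\{C\}\cap R.$$
As observation we take all arguments of $F_U$ with conclusion $Q$. Section 4 then applies to every sequence $H_1\subseteq\dots\subseteq H_n$.

### 5.2 The number of negated atoms

**Definition 9.** Let $\mathcal H\subseteq2^U$. Its *decrease* $\mathrm{dec}(\mathcal H)$ is the largest number of indices $t$ with $H_t\in\mathcal H$ and $H_{t+1}\notin\mathcal H$, over all sequences $H_1\subseteq\dots\subseteq H_n\subseteq U$. Put
$$\mu(\mathcal H)=\lceil\log_2(\mathrm{dec}(\mathcal H)+1)\rceil.$$
Let $\mathrm{sk}(\mathcal H)$ be the least number of negated atoms in an abductive program $(P,U)$ in which $\mathcal H$ is the set of skeptical explanations of some atom. Define $\mathrm{cr}(\mathcal H)$ likewise for credulous explanations. The size of $P$ and the use of auxiliary atoms are unrestricted.

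Markov's theorem [16] concerns acyclic circuits over AND, OR, NOT and constants. It states that the least number of NOT gates in such a circuit for the characteristic function of $\mathcal H$ is $\mu(\mathcal H)$. The next theorem is its counterpart for arbitrary programs.

**Theorem 4.** *For every finite $U$ and every $\mathcal H\subseteq2^U$:*

1. $\mathrm{sk}(\mathcal H)=\mu(\mathcal H)$;
2. $\mu(\mathcal H)-5\le\mathrm{cr}(\mathcal H)\le\mu(\mathcal H)$;
3. *if $\mathrm{dec}(\mathcal H)\le2^{r+1}-r-2$, then $\mathrm{cr}(\mathcal H)\le r$.*

There are $2^r$ values of the decrease for which $\mu=r+1$. By part 3, credulous reasoning saves a negated atom for all but at most $r+1$ of them.

*Proof of parts 1 and 2.* Write Markov's circuit as a program, with the abducibles as inputs and one atom for each gate. This program is acyclic and has at most $\mu(\mathcal H)$ negated atoms. Under each hypothesis its only partial stable model is the evaluation of the circuit. This gives both upper bounds.

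Conversely, let $\mathcal H$ be defined with $r$ negated atoms. In the skeptical case, Theorem 1 gives $\mathrm{dec}(\mathcal H)+1\le2^r$. In the credulous case, Theorem 3 gives $\mathrm{dec}(\mathcal H)+1<19\cdot2^r<2^{r+5}$. ∎

For part 3 we arrange the hypotheses in levels, as is usual in proofs of Markov's theorem. Let $\delta(H)$ be the largest number of exits from $\mathcal H$ along an increasing sequence that ends in $H$. Put $\ell(H)=2\delta(H)+1$ if $H\in\mathcal H$, and $\ell(H)=2\delta(H)$ otherwise. The function $\delta$ is monotone and increases strictly at every exit. So $\ell$ is monotone, it is at most $2\,\mathrm{dec}(\mathcal H)+1$, and it is odd exactly on $\mathcal H$.

Let $\Pi_0,\Pi_1,\dots$ be sets of rules over atoms outside $U$. Their *guarded program* contains, for all $H'\subseteq U$ and $t\le\ell(H')$, the rules of $\Pi_t$ with the atoms of $H'$ added to their bodies. Since $\ell$ is monotone, the rules that have a copy whose guard holds under $H$ are exactly those of $\Pi_0,\dots,\Pi_{\ell(H)}$. We call these rules *active*.

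*Proof of part 3.* Take $R=\{1,\dots,r\}$ and $Q$ as new atoms. For a binary word $w$ of length at most $r$, let $S_w$ and $O_w$ be the sets of positions of its ones and zeros, and let $T_w=R\setminus O_w$. Order the words by the in-order traversal of the binary tree. That is, $u$ precedes $w$ iff

- (i) at the first position where they differ, $u$ has a one and $w$ has a zero, or
- (ii) $u$ begins with $w1$, or
- (iii) $w$ begins with $u0$.

Let $w_1,\dots,w_k$ be the words that contain a one, in this order. Then $k=2^{r+1}-r-2$. For $w=w_i$, let $e_w$ be the position of its last one, and put
$$\Pi_{2i-1}=\{Q\leftarrow{\sim}S_w\}\cup\{p\leftarrow{\sim}S_w\mid p\in O_w\},\qquad\Pi_{2i}=\{e_w\leftarrow{\sim}T_w\}.$$
Let $\Pi_0$ be empty, and let $\Pi_{2k+1}$ consist of the fact $Q$. The guarded program negates only atoms of $R$. Its arguments under $H$ are the abducible facts, which take part in no attack, and one argument for each copy of an active rule whose guard holds. Write $E$ and $\Gamma$ for the maps of $F_H$.

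We show that $H$ credulously explains $Q$ iff $\ell(H)$ is odd. This is clear at levels $0$ and $2k+1$.

*Level $2i-1$.* Let $w=w_i$. We have $O_w\subseteq\Gamma(S_w)$, and we claim that $\Gamma(T_w)\cap S_w=\emptyset$. No rule of $\Pi_{2i-1}$ has its head in $S_w$. Consider the rules of an earlier word $u$.

- In case (i), all their bodies mention the first differing position, which is outside $T_w$.
- In case (ii), neither $e_u$ nor any member of $O_u$ lies in $S_w$.
- In case (iii), $O_u\subseteq O_w$, and $T_u$ contains the position $|u|+1\notin T_w$.

This proves the claim. Hence every attacker $y$ of a member of $E(S_w)$ has $\mathrm{asm}(y)\cap O_w\ne\emptyset$. Such a $y$ lies outside $E(S_w)$ and is attacked by it. So $E(S_w)$ is admissible, and it contains an argument for $Q$.

*Level $2i$.* Suppose that $(S,T)$ is a complete pair and that $E(S)$ contains an argument for $Q$. Then the set $\mathcal W$ of words $u\in\{w_1,\dots,w_i\}$ with $S_u\subseteq S$ is nonempty. No active rule $e_u\leftarrow{\sim}T_u$ has $T_u\subseteq S$, since $e_u$ would then lie in $S\cap\Gamma(S)=\emptyset$. Therefore
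$$\Gamma(S)=\bigcup_{u\in\mathcal W}O_u.$$
Each $u\in\mathcal W$ has $S_u\subseteq S$ and $O_u\cap S=\emptyset$, so it is a prefix of the characteristic word of $S$. For the longest such $u$ we get $\Gamma(S)=O_u$, that is, $T=T_u$. But the active rule $e_u\leftarrow{\sim}T_u$ now puts $e_u$ in $\Gamma(T)\cap S$, a contradiction. ∎

**Example 2.** Let $|U|=9$, and let $\mathcal H$ consist of the sets of odd size. Its decrease is $4$, so every acyclic or skeptical definition needs three negated atoms. Credulously, two atoms $p,q$ suffice. Here $\ell(H)=|H|$, and the construction gives these rules:

| $i$ | $w_i$ | active when $\lvert H\rvert\ge2i-1$ | active when $\lvert H\rvert\ge2i$ |
|---|---|---|---|
| 1 | 11 | $Q\leftarrow{\sim}p,{\sim}q$ | $q\leftarrow{\sim}p,{\sim}q$ |
| 2 | 1 | $Q\leftarrow{\sim}p$ | $p\leftarrow{\sim}p,{\sim}q$ |
| 3 | 10 | $Q\leftarrow{\sim}p$ and $q\leftarrow{\sim}p$ | $p\leftarrow{\sim}p$ |
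| 4 | 01 | $Q\leftarrow{\sim}q$ and $p\leftarrow{\sim}q$ | $q\leftarrow{\sim}q$ |

The fact $Q$ becomes active when $|H|=9$.

The same sets supply the lower bounds for Section 4.

**Corollary 1.** *For every $r$, some abductive program with at most $r$ negated atoms has a chain whose explanations require $2^r$ skeptical dialogues to cover. Another has a chain that requires at least $2^{r+1}-r-1$ credulous dialogues.*

*Proof.* The sets of odd size in a set of $2k+1$ abducibles have decrease $k$, and they form $k+1$ runs on a maximal chain. Apply Theorem 4(1) with $k=2^r-1$ and Theorem 4(3) with $k=2^{r+1}-r-2$. By Proposition 2, each run needs its own dialogue. ∎

### 5.3 Semi-stable extensions and L-stable models

A partial stable model is *L-stable* [8] if its set of undefined atoms is minimal under inclusion. Semi-stable extensions minimise the undecided arguments instead, and the two notions are known to differ under instantiation [5]. The following theorem shows that the difference in the amount of negation they need is unbounded.

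**Theorem 5.** *Let $U$ be finite and $\mathcal H\subseteq2^U$.*

1. *Suppose that $\mathcal H$ is the set of $H$ for which $F_H$ supports $Q$, skeptically or credulously, under the preferred, stable or semi-stable semantics. Then the program has at least $\mu(\mathcal H)-6$ negated atoms.*
2. *There is an abductive program $(P,U)$ with three negated atoms, and an atom $a$, such that every $P_H$ has a unique L-stable model and $a$ is true in it iff $H\in\mathcal H$.*

*Proof.* (1) If there are $r$ negated atoms, Proposition 4 gives $\mathrm{dec}(\mathcal H)+1\le39\cdot2^r<2^{r+6}$.

(2) Let $\Pi_t$ contain $z_t\leftarrow{\sim}a,{\sim}c$ if $t$ is odd, and $z_t\leftarrow{\sim}b,{\sim}c$ if $t$ is even. For $t\ge1$, let it also contain the fact $z_{t-1}$. Let $P$ be the guarded program together with
$$a\leftarrow{\sim}b,\qquad b\leftarrow{\sim}a,\qquad c\leftarrow{\sim}c.$$
Each $P_H$ has three partial stable models. In one, $a$ is true and $b$ is false. In another, $b$ is true and $a$ is false. In the third, both are undefined.

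Let $\ell=\ell(H)$. In all three models $c$ is undefined, $z_t$ is true for $t<\ell$, and $z_t$ is false for $t>\ell$. If $\ell$ is odd, the model in which $a$ is true leaves only $c$ undefined, while the other two also leave $z_\ell$ undefined. So it is the unique L-stable model. If $\ell$ is even, the same holds for the model in which $b$ is true. ∎

## 6 Related work

The closest work on the argumentation side is that of Booth et al. [4], whose AAFs, dialogues and instantiation we use. They establish soundness and completeness but do not count dialogues. Our chains are sequences of normal expansions in the sense of Baumann and Brewka [1], and Cayrol et al. [6] classify the effects of adding one argument. Ganguly et al. [10] consider oscillation along sequences of quantitative argumentation graphs, where a numerical strength crosses a threshold. We count changes under Dung's semantics, in terms of the number of assumptions.

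On the side of circuits, the closest result is Markov's [16]. It supplies the upper bounds in Theorem 4(1) and (2), and the halving idea behind Theorem 1. Its lower bound depends on a topological order of the gates, which our programs lack. Kochergin and Mikhailovich [14] show that a fixed finite set of non-monotone gates saves only an additive constant, but their circuits are acyclic too. Huffman [12], using feedback, and Morizumi [17], using unrestricted guess inputs, manage with one negation. Theorem 4 shows that neither collapse carries over to partial stable models, while Theorem 5 shows that a collapse does occur for L-stable models.

Lemma 2 is a set-pair inequality in the tradition of Bollobás [2]. In the skew version [9, 11], one requires $S_i\cap O_j\neq\emptyset$ for all $i<j$, which makes the boxes disjoint. Condition (2) permits overlapping boxes, and these do arise from complete pairs. The change of a single element in Step 2 resembles the usual argument for blocked clauses [15].

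## 7 Conclusions and future work

For a growing hypothesis, the worst-case number of explanation dialogues is governed by the number $r$ of negated atoms, whatever the numbers of rules, arguments and abducibles. It is exactly $2^r$ for skeptical support and $\Theta(2^r)$ for credulous support. As a result, Markov's bound holds exactly for the well-founded semantics. It holds up to an additive constant for credulous partial stable reasoning and for preferred, stable and semi-stable extensions. It fails for L-stable models.

Two constants remain open. The largest possible credulous saving lies between one and five negated atoms. Also, we do not know whether the skeptical bound of $2^r$ dialogues can be attained exactly without look-ahead.
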